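# Parallel Composition in the Shuffle Model: Black-Box, Tight, and Not Free

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shuffle protocol that serves several queries usually lets each user sample one query and answer only that one. Existing privacy analyses of this *parallel composition* inspect the base randomizers. We ask what follows from their guarantees alone: if each base randomizer is $(\epsilon,\delta)$-differentially private when $n$ users run it and shuffle, how private is the sampled randomizer? For single-message protocols, we show that the loss is at most an absolute constant factor in $\epsilon$, for any number of queries and with no local privacy assumption. We then determine the optimal factor as $\epsilon\to0$, $\delta/\epsilon\to0$ and $n\to\infty$. It equals $3/2+1/\sqrt6\approx1.908$ in the usual regime $n\gg\log(\epsilon/\delta)$, and $2+\frac12+\frac16+\frac1{42}+\cdots\approx2.691$ when $n\ll\log(\epsilon/\delta)$. These upper bounds increase $\delta$ by a factor of only $1+o(1)$, and one-bit randomizers match them. For general multi-message protocols, no such theorem holds.

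## 1 Introduction

In the shuffle model of differential privacy (DP) [3, 5], users randomize their data locally and a shuffler hides who sent which message. The shuffled output can be far more private than any single message, and much work has gone into quantifying this effect [2, 6, 7].

Many applications, such as range queries and marginals, consist of several queries. Wang et al. [18] studied the *parallel randomizer* for this setting: each user secretly samples a query $k$ and runs the base randomizer $\mathcal M_k$, and all messages are shuffled together. Their analysis averages a local parameter, the total variation bound, over the base randomizers.

In the curator model, parallel composition needs no such parameter. Running $(\epsilon,\delta)$-DP mechanisms on disjoint groups of users is $(\epsilon,\delta)$-DP [14], and the same holds in the local model. It is natural to ask whether the parallel randomizer obeys a similar rule.

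*If every $\mathcal M_k$ is $(\epsilon,\delta)$-DP after shuffling $n$ messages, is the parallel randomizer?*

Two effects compete. Each message hides in a smaller crowd, about which the hypothesis says nothing directly. On the other hand, the adversary does not know which crowd contains the victim. In a Gaussian approximation these effects cancel, which suggests that composition is free. We show that it is not free, and we compute its price.

### 1.1 Our Contributions

First, we prove a black-box parallel composition theorem for all single-message randomizers. Its loss does not depend on the number of queries, the sampling weights or the message spaces (Theorems 4.1 and 4.2).

Second, we prove that its leading constants are optimal (Theorem 5.1). In the usual regime, three one-bit queries already force the factor $3/2+1/\sqrt6$. Calibrating each query separately can therefore understate $\epsilon$ by a factor of almost two.

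Third, we show that black-box parallel composition fails when users may send several correlated messages (Proposition 6.1).

### 1.2 Organization

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 states the upper bounds and the steps of their proof. Section 5 proves the lower bounds, Section 6 treats multi-message protocols, and Section 7 concludes. The appendices contain the remaining proofs.

## 2 Related Work

**Parallel composition under shuffling.** The advanced parallel composition theorem of Wang et al. [18] concerns base randomizers with a common pure local budget. Su, Cheng and Wang [16] observed that its proof inherits an error from the first version of [7]. They gave a method for computing the privacy blanket bound of a parallel randomizer. Both approaches need the structure of the base randomizers. We use neither, and we know of no earlier bound that uses only the shuffled guarantees.

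**Privacy amplification of general randomizers.** Balle et al. [2] expressed the divergence of shuffled messages over an i.i.d. background through a sum of i.i.d. variables, and we use this identity. Takagi and Liew [17] and Shvets [15] describe the Gaussian regime through the variance of the summand. That variance is linear in the sampling weights, so it cannot detect the loss found here. For arbitrary backgrounds, Han and Niles-Weed [10] bound total variation under a finite $\chi^2$ diameter.

**Sums of independent variables.** Moments and tails of such sums have known approximate descriptions [9, 11, 12]. We borrow from this literature the split into a few large summands and a truncated moment generating function. The non-sharp part of our tail comparison (Theorem 4.4(ii)) is in the same spirit. The sharp part appears to be new. One of its two constants comes from a knapsack problem familiar from harmonic bin packing [13].

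## 3 Preliminaries

The hockey-stick divergence is $D_{e^\epsilon}(P\|Q)=\int(P-e^\epsilon Q)_+$. For a randomizer $\mathcal M$, we write $\mathcal M_x$ for its output law on input $x$.

**Definition 3.1 (Shuffle privacy).** Suppose that $n$ users run $\mathcal M$ independently and their messages are uniformly shuffled. We call $\mathcal M$ *$(n,\epsilon,\delta)$-private* if the output laws $P,Q$ on any two datasets differing in one entry satisfy $D_{e^\epsilon}(P\|Q)\le\delta$.

**Definition 3.2 (Parallel randomizer [18]).** Given $\mathcal M_1,\dots,\mathcal M_K$ on a common input domain and a distribution $\pi$ on $[K]$, the parallel randomizer $\mathcal R$ samples $k\sim\pi$ and outputs $(k,\mathcal M_k(x))$.

Dropping the tag $k$ can only improve privacy. Outside Section 6, each user sends one message.

In the upper bounds we may assume that message spaces are finite and all message probabilities are positive. To see this, coarsen each message by a finite partition and replace it by a uniform cell with a small probability. This post-processing preserves the hypothesis. Our bounds are uniform, so they pass to the limit as the probability vanishes and the partition is refined.

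We write
$$t=e^\epsilon,\qquad \tau=t(t-1),\qquad \eta=\delta/\epsilon,\qquad \ell=\log(1/\eta).$$
Asymptotic privacy statements refer to an arbitrary sequence of parameters with
$$n\to\infty,\qquad \epsilon\to0,\qquad \ell\to\infty.\tag{1}$$
Error terms are uniform over all randomizers and random variables involved. "Eventually" means from some point of the sequence on.

Let $z_1=1$ and $z_{i+1}=z_i(z_i+1)$, which gives $1,2,6,42,\dots$. By telescoping,
$$\sum_{i\le j}\frac1{z_i+1}=1-\frac1{z_{j+1}}.\tag{2}$$
Our two constants are
$$\kappa=\frac32+\frac1{\sqrt6}=1.9082\ldots,\qquad \kappa^*=1+\sum_{i\ge1}\frac1{z_i}=2.6910\ldots$$

## 4 Black-box Parallel Composition

### 4.1 Main Results

In both theorems, $\mathcal M_1,\dots,\mathcal M_K$ are $(n,\epsilon,\delta)$-private, and $K$ and $\pi$ are arbitrary.

**Theorem 4.1 (Sharp composition bound).** Under (1), the parallel randomizer is
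$$\big(n,\ (\kappa^*+o(1))\epsilon,\ (1+o(1))\delta\big)\text{-private}.$$
If also $n/\ell\to\infty$, it is
$$\big(n,\ (\kappa+o(1))\epsilon,\ (1+o(1))\delta\big)\text{-private}.$$

The condition $n/\ell\to\infty$ holds whenever $\delta\ge e^{-o(n)}$, and in particular for inverse-polynomial $\delta$. A bound with a larger constant holds for all parameters.

**Theorem 4.2 (Non-asymptotic composition bound).** There is an absolute constant $C$ such that, for all $n\ge1$ and $\epsilon,\delta>0$, the parallel randomizer is $(n,C\epsilon,Ce^{4\epsilon}\delta)$-private.

**Discussion on the constant.** Roughly, an $(\epsilon,\delta)$ guarantee allows a privacy loss noticeably above $\epsilon$ with probability $\eta$. One query may therefore produce a message of loss $\epsilon$ with probability $\eta^{1/2}$, since it takes two such messages to exceed the budget. A second query may produce a message of loss $\epsilon/2$ with probability $\eta^{1/3}$. A third, with Gaussian loss, reaches $\epsilon/\sqrt6$ with probability $\eta^{1/6}$. Under parallel composition these events can occur together. The exponents add up to $1$, and the losses add up to $\kappa\epsilon$.

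### 4.2 Proof Sketch

The proof has three steps: we turn the hypothesis into a tail bound for i.i.d. sums, extend that bound to non-identical summands, and turn the result back into privacy.

A *score* of $\mathcal M$ is a mean-zero variable of the form
$$\xi_{a,b,c}=\frac{\mathcal M_a(Y)-\mathcal M_b(Y)}{n\,\mathcal M_c(Y)},\qquad Y\sim\mathcal M_c,$$
for inputs $a,b,c$. Zero is a score, and so is the negative of a score.

Let $S_m(X)$ denote the sum of $m$ independent copies of $X$. A finitely valued, mean-zero variable $X$ is *admissible* if
$$\mathbb E(S_n(X)-1)_+\le\eta\quad\text{and}\quad\mathbb E(-S_n(X)-1)_+\le\eta.$$

**Lemma 4.3 (From privacy to i.i.d. sums).** If $\mathcal M$ is $(n,\epsilon,\delta)$-private and $\xi$ is a score of $\mathcal M$, then $\xi/\tau$ is admissible.

*Proof.* Let $Y_1,\dots,Y_n\sim\mathcal M_c$ be independent and put $U_a=\frac1n\sum_j\mathcal M_a(Y_j)/\mathcal M_c(Y_j)$. As in [2], $U_a$ is the density of the shuffled output on $(a,c,\dots,c)$ with respect to $\mathcal M_c^{\otimes n}$. Hence
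$$\mathbb E(U_a-tU_b)_+\le\delta\quad\text{for all }a,b,\qquad U_c=1.\tag{3}$$
Since $U_a-U_b-\tau=(U_a-tU_b)+(t-1)(U_b-t)$, we obtain $\mathbb E(S_n(\xi_{a,b,c})-\tau)_+\le t\delta\le\tau\eta$. Exchanging $a$ and $b$ gives the other tail. ∎

The second step produces the constants. It is proved in Appendices B and C.

**Theorem 4.4 (Tail comparison).** Let $X_1,\dots,X_n$ be independent and admissible.

(i) If $n,\ell\to\infty$, then $\mathbb E(\sum_jX_j-C)_+\le(1+o(1))\eta$ for every fixed $C>\kappa^*$. If also $n/\ell\to\infty$, this holds for every fixed $C>\kappa$.

(ii) There is an absolute constant $C_0$ such that $\mathbb E(\sum_jX_j-C_0)_+\le C_0\eta$ for all $n\ge1$ and $\eta>0$.

For the third step, say that a randomizer has the *$(y,d)$-sum property* if $\mathbb E(\xi_1+\dots+\xi_n-y)_+\le d$ for any $n$ independent scores, each with its own triple of inputs. The next lemma is proved in Appendix A.

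**Lemma 4.5 (From sums to privacy).** Suppose that a randomizer has the $(y,d)$-sum property with $0<y\le1/4$.

(i) If $n\ge2$, it is $(n,8y,16d)$-private.

(ii) If $n\ge4$ and $d\le y$, it is $(n,\ y+O(y^2),\ (1+O(y))d)$-private, with absolute implied constants.

*Proof of Theorem 4.1.* Conditioned on the tag $k$, a score of $\mathcal R$ is a score of $\mathcal M_k$, because $\pi_k$ cancels. Condition on all $n$ tags and apply Lemma 4.3 and Theorem 4.4(i). This shows that $\mathcal R$ has the $(C\tau,(1+o(1))\tau\eta)$-sum property. Now $\tau=(1+o(1))\epsilon$ and $\tau\eta=(1+o(1))\delta$. Apply Lemma 4.5(ii), and let $C$ decrease slowly to $\kappa^*$ or $\kappa$. ∎

Theorem 4.2 is proved in Appendix D.

## 5 Composition Lower Bounds

Both constants are optimal along every parameter sequence in their respective regimes, even if $\delta$ may grow by any constant factor.

**Theorem 5.1 (Composition lower bounds).** Assume (1), and fix $C>0$ such that either

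(i) $n/\ell\to\infty$ and $C<\kappa$, or

(ii) $n/\ell\to0$ and $C<\kappa^*$.

Then there are fixed $K$, $\pi$ and $\zeta>0$ with the following property. Eventually there exist $K$ randomizers with one-bit inputs and outputs, each $(n,\epsilon,\delta)$-private, whose parallel randomizer is not $(n,C\epsilon,\delta\eta^{-\zeta})$-private. In case (i), $K=3$.

*Proof.* Fix a small $\sigma>0$. We compare the datasets $(1,0,\dots,0)$ and $(0,\dots,0)$. By the density formula in Lemma 4.3, their divergence is
$$D_{e^{C\epsilon}}=\mathbb E\big(S_n(\xi)-(e^{C\epsilon}-1)\big)_+,\tag{4}$$
where $\xi$ is the score $\xi_{1,0,0}$ of $\mathcal R$.

**Rare-message randomizers.** For a fixed integer $m\ge1$, put $\rho=\eta^{1/(m+1)}$ and $g=(1-\sigma)\epsilon/m$. On input $x\in\{0,1\}$, the randomizer $\mathcal J_m$ outputs a star with probability $\rho/n+x\rho g$, and a blank otherwise.

On a star, the score $\xi_{1,0,c}$ lies in $[0,g]$, and it equals $g$ if $c=0$. The star contributes $\rho g/n$ to its mean. On a blank, the score eventually lies in $[-2\rho g/n,0]$. So every score of $\mathcal J_m$ is at most $V+2\rho g/n$, for some $V\in[0,g]$ with $\mathbb EV\le\rho g/n$.

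Replacing $V$ by $g\cdot\mathrm{Bernoulli}(\rho/n)$ cannot decrease the expectation of an increasing convex function. Hence, with $N\sim\mathrm{Binom}(n,\rho/n)$ and $y=mg+2\rho g$,
$$\mathbb E\Big(\sum_j\xi_j-y\Big)_+\le g\,\mathbb E(N-m)_+\le g\,\mathbb E\binom N{m+1}\le\frac{g\rho^{m+1}}{(m+1)!}\le\frac\delta2.$$
Since $y=(1-\sigma+o(1))\epsilon$, Lemma 4.5(ii) shows that $\mathcal J_m$ is eventually $(n,\epsilon,\delta)$-private.

**Case (i).** Put $\omega=(1-\sigma)^2\epsilon^2/(2\ell)$. Let $\mathcal G$ be binary randomized response whose local budget $\epsilon_0$ solves $(e^{\epsilon_0}-1)^2/e^{\epsilon_0}=n\omega$. Each nonzero score $\xi'$ of $\mathcal G$ has variance $\omega/n$, and
$$|\xi'|\le(e^{\epsilon_0}-1)/n\le\omega+\sqrt{\omega/n}=o(\epsilon/\ell).$$
A Taylor expansion therefore gives
$$n\log\mathbb Ee^{\lambda\xi'}=(1+o(1))\lambda^2\omega/2\qquad\text{for }|\lambda|=O(\ell/\epsilon).$$
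Take $y=(1-\sigma/2)\epsilon$ and $\lambda=y/\omega$. For any $n$ independent scores of $\mathcal G$,
$$\mathbb E\Big(\sum_j\xi_j-y\Big)_+\le\lambda^{-1}e^{-(1-o(1))y^2/(2\omega)}=o(\delta).$$
By Lemma 4.5(ii), $\mathcal G$ is eventually $(n,\epsilon,\delta)$-private.

Compose $\mathcal J_1,\mathcal J_2,\mathcal G$ with weights $(\sigma,\sigma,1-2\sigma)$. With probability $(1+o(1))\sigma^2\eta^{5/6}$, there is exactly one star from each of $\mathcal J_1$ and $\mathcal J_2$. Condition on this event. The stars contribute $\frac32(1-\sigma)\epsilon$ to $S_n(\xi)$, and the blanks contribute at least $-o(\epsilon)$.

The $n-2$ messages that are not stars are conditionally i.i.d., and each comes from $\mathcal G$ with probability $1-2\sigma+o(1)$. Let $\epsilon Z$ be the total contribution of $\mathcal G$. For every real $\theta$,
$$\ell^{-1}\log\mathbb Ee^{\theta\ell Z}\to q\theta^2/4,\qquad q=(1-2\sigma)(1-\sigma)^2.$$
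By the Gärtner–Ellis theorem [4, Theorem 2.3.6], this implies $\mathbb P[Z>s]=\eta^{s^2/q+o(1)}$ for every fixed $s>0$.

Choose $s$ and $\sigma$ with $s^2/q<1/6$ and $\frac32(1-\sigma)+s>C$. Then (4) is at least $\epsilon\,\eta^{5/6+s^2/q+o(1)}$, which eventually exceeds $\delta\eta^{-\zeta}$ for some $\zeta>0$.

**Case (ii).** Choose $J$ and $\sigma$ with $1+(1-\sigma)\sum_{i\le J}1/z_i>C$, and let $K=J+1$. Compose, with uniform weights, $\mathcal J_{z_1},\dots,\mathcal J_{z_J}$ and binary randomized response with local budget $\epsilon$. The last is $(n,\epsilon,0)$-private.

Consider the event that each user $i\le J$ sends the star of $\mathcal J_{z_i}$, while all other users choose randomized response and report $1$. By (2) and $n=o(\ell)$, its probability is at least
$$\eta^{1-1/z_{J+1}}(Kn)^{-J}(3K)^{-n}=\eta^{1-1/z_{J+1}+o(1)}.$$
On this event, $S_n(\xi)\ge\epsilon\big(1-J/n+(1-\sigma)\sum_{i\le J}1/z_i\big)$. The claim follows from (4). ∎

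In case (i), the two rare-message queries may have arbitrarily small fixed weights, so the loss does not average out. Taking $\sigma=1/K$ and $K-2$ copies of $\mathcal G$ gives the same bound for uniform sampling.

## 6 Multi-message Protocols

We now let a user send several messages, all tagged with the sampled query. It is known that multi-message privacy need not survive a smaller crowd [1]. Hiding the victim's query does not repair this. The following example has correlated messages, which is Type III in the classification of [18].

**Proposition 6.1.** For all $n,K\ge1$ and $\delta\in(0,1)$, there is an $(n,0,\delta)$-private multi-message randomizer with the following property. The uniform parallel composition of $K$ copies is not $(n,\epsilon',\delta')$-private for any finite $\epsilon'$ and any $\delta'<(\delta/2)^{1/K+1/n}$.

*Proof.* Let $\theta=1-(\delta/2)^{1/n}$ and $L=\lceil2/\delta\rceil$. A user with input $x\in\{0,1\}$ sends $x$ tokens. With probability $\theta$ the user is *noisy* and sends additional tokens, whose number is uniform on $\{2,\dots,L+1\}$. All tokens are identical.

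With probability $1-\delta/2$ some user is noisy. In that case, a shift by one changes the law of the total by at most $1/L$ in total variation. So the randomizer is $(n,0,\delta)$-private.

After composition, consider the event that some tag carries exactly one token. It is impossible on $(0,\dots,0)$. On $(1,0,\dots,0)$, it occurs if no user with the victim's tag is noisy. This has probability $(1-\theta)(1-\theta/K)^{n-1}\ge(1-\theta)^{1+n/K}=(\delta/2)^{1/n+1/K}$. ∎

## 7 Conclusion

Single-message shuffle privacy composes in parallel as a black box, at an asymptotic price of exactly $3/2+1/\sqrt6$ in the usual regime. We have not optimized the constant in Theorem 4.2. The optimal factor remains open for fixed $\epsilon$, for $n=\Theta(\ell)$, and for two queries. It is also open whether a black-box theorem holds for protocols with one input-dependent message and independent blanket messages.

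## A Proof of Lemma 4.5

Regard a shuffled output as a multiset. For signed measures on multisets, let juxtaposition denote convolution under multiset union. This product is commutative and bilinear, and $|HH'|\le|H||H'|$. Write $[x]$ for the law of one message on input $x$. Write $\langle d\rangle$ for some nonnegative measure of mass at most $d$.

Fix a dataset with $x_1=b$, and its neighbor with first entry $a$. Put $\mu_B=\prod_{j\in B}[x_j]$ and $\Delta=[a]-[b]$. The two output laws are $\mu=\mu_{[n]}$ and $\mu'=[a]\mu_{[2:n]}$, where $[2:n]=\{2,\dots,n\}$.

For $B\subseteq[n]$ and arbitrary inputs $a_j,b_j$, consider
$$H=\frac1n\sum_{j\in B}([a_j]-[b_j])\,\mu_{B\setminus j}.$$
Before the order of the messages is forgotten, the density of $H$ with respect to the product law is $\sum_{j\in B}\xi_{a_j,b_j,x_j}$, a sum of independent scores. The sum property gives
$$\pm H\le y\mu_B+\langle d\rangle,\qquad |H|\le y\mu_B+\langle2d\rangle.\tag{5}$$

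**Part (i).** For nonempty $B\subseteq[2:n]$, let $H^B_c=\frac1n\sum_{j\in B}([x_j]-[c])\mu_{B\setminus j}$. In the next expression the terms containing $[a][b]$ cancel:
$$[a]H^B_b-[b]H^B_a=\frac{|B|}n\,\Delta\mu_B.$$
By (5),
$$|\Delta\mu_B|\le\frac n{|B|}\Big(y([a]+[b])\mu_B+\langle4d\rangle\Big).\tag{6}$$
Taking $B=[2:n]$ yields $\mu'-\mu\le2y(\mu+\mu')+\langle8d\rangle$. Hence $\mu'\le(1+8y)\mu+\langle16d\rangle$.

**Part (ii).** Split $[2:n]$ into sets $A,B$ of size at least $n/4$. For $j\ge2$,
$$\Delta\mu_{[2:n]}-\Delta\mu_{[n]\setminus j}=\Delta([x_j]-[b])\mu_{[2:n]\setminus j}.$$
For $j=1$ the left side is zero. Averaging over $j\in[n]$ gives
$$\mu'-\mu=\frac1n\sum_{j=1}^n\Delta\mu_{[n]\setminus j}+(\Delta\mu_B)H_b^A+(\Delta\mu_A)H_b^B.$$
By (5), the first term is at most $y\mu+\langle d\rangle$. By (5), (6) and $d\le y$, each of the other two is at most $4y^2(\mu+\mu')+\langle64yd\rangle$. Therefore
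$$(1-8y^2)\mu'\le(1+y+8y^2)\mu+\langle(1+128y)d\rangle.\qquad∎$$

## B Structure of Admissible Variables

**Lemma B.1 (Contraction).** If $X$ is admissible and $f$ is nondecreasing and 1-Lipschitz, then $\tilde X=f(X)-\mathbb Ef(X)$ is admissible.

*Proof.* This is a standard convex-order argument. For convex $\varphi$ with right derivative $\varphi'$,
$$\varphi(X)\ge\varphi(\tilde X)+\varphi'(\tilde X)(X-\tilde X).$$
Both factors in the last term are nondecreasing functions of $X$, and the second has mean zero. Chebyshev's association inequality gives $\mathbb E\varphi(X)\ge\mathbb E\varphi(\tilde X)$. Now replace the summands of $S_n(X)$ one at a time. ∎

Let $X^h$ be $X$ clipped to $[-h,h]$ and then centered. It is admissible, and its range has length at most $2h$. Put $T=S_n(X^h)$, $\nu=\mathbb ET^2$ and $D=1+2\eta$. Then $\mathbb E|T|\le D$ and $\mathbb ET^4\le3\nu^2+4h^2\nu$. Hölder's inequality $\nu^3\le(\mathbb E|T|)^2\,\mathbb ET^4$ gives
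$$\nu\le3D^2+2Dh.\tag{7}$$

In the next two lemmas, $n,\ell\to\infty$ and $X$ is any admissible variable.

**Lemma B.2 (Large values).**

(a) For fixed $h>0$, the quantities $n\operatorname{Var}X^h$, $n\mathbb P[|X|>h]$ and $n\mathbb E(|X|-h)_+$ tend to zero.

(b) For fixed $s>0$ and a fixed integer $r$ with $rs>1$, we have $n\mathbb P[X>s]=O(\eta^{1/r})$.

(c) For fixed $u>1$, eventually $n\mathbb E(X-u)_++\frac16\big(n\mathbb P[X>4/5]\big)^2\le\eta$.

*Proof.* (a) By (7), $T$ has bounded fourth moments. Every subsequential limit law of $T$ is infinitely divisible, because it is a limit of sums of $n\to\infty$ i.i.d. terms [8, Ch. XVII]. It is supported on $[-1,1]$ because $\eta\to0$. A bounded infinitely divisible law is a point mass, so $\nu\to0$.

Chebyshev's inequality now gives $n\mathbb P[|X^h|>h/4]\to0$. Suppose the mean of the clipped variable exceeded $h/2$ in absolute value infinitely often. Then, with probability tending to one along those terms, all $n$ copies of $X$ would have the same sign and size at least $h/4$. This contradicts admissibility. So eventually $|X|>h$ implies $|X^h|\ge h/2$, and $n\mathbb P[|X|>h]\to0$.

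Let $d=n\mathbb E(X-h)_+$, and let $X_{(1)},\dots,X_{(n)}$ be independent copies of $X$. By Lemma B.1,
$$\mathbb E\Big(\sum_i(X_{(i)}-h)_+-1-d\Big)_+\le\eta.\tag{8}$$
The map $x\mapsto(x-1-d)_+$ is superadditive on $[0,\infty)$, so $n\mathbb E(X-h-1-d)_+\le\eta$. Hence $d\le(1+d)\,n\mathbb P[X>h]+\eta$, and $d\to0$. The same applies to $-X$.

(b) Choose $h$ with $r(s-h)>1+2h$. Let $N$ count the copies exceeding $s$, and put $\rho=\mathbb EN$, which tends to zero by (a). Eventually $d\le h$, and (8) gives
$$\eta\ge h\,\mathbb P[N\ge r]\ge(1-o(1))\,h\rho^r/r!.$$

(c) Take $s=4/5$ and $h\le1/30$ with $1+2h\le u$. We claim that
$$\Big(\sum_i(X_{(i)}-h)_+-1-h\Big)_+\ge\sum_i(X_{(i)}-1-2h)_++\tfrac12\mathbf 1[N\ge2].$$
For $N\le1$ this is superadditivity. For $N\ge2$ it follows from
$$\sum_i\min\{(X_{(i)}-h)_+,1+h\}\ge\tfrac85-2h\ge\tfrac32+h.$$
Eventually $d\le h$ and $\mathbb P[N\ge2]\ge\rho^2/3$. Take expectations and use (8). ∎

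**Lemma B.3 (Small values).** Fix $\sigma\in(0,1)$ and $0<h\le\sigma^2/160$. Put $u=1+\sigma$ and $\psi(\lambda)=n\log\mathbb Ee^{\lambda X^h}$. Eventually, for all $0\le\lambda\le\ell/u$,
$$\psi(\lambda)\le u\lambda\qquad\text{and}\qquad\psi(\lambda)\le e^{4\ell/n}\,\frac{u^2\lambda^2}{4\ell}.\tag{9}$$

*Proof.* We first find $\lambda_+>0$ with
$$\psi(\lambda_+)\le u\lambda_+-\ell.\tag{10}$$
Let $\gamma=\sigma/4$. If $\psi'<1+2\gamma$ everywhere, any large $\lambda_+$ works. Otherwise choose $\lambda_+$ with $\psi'(\lambda_+)=1+2\gamma$.

The derivatives $\psi''/n$ and $\psi'''/n$ are central moments of $X^h$ under exponential tilting, so $|\psi'''|\le2h\psi''$. This has two consequences. First, $1\le\psi'(\lambda_+)\le\psi''(0)\lambda_+e^{2h\lambda_+}$, so $\lambda_+\to\infty$ by Lemma B.2(a). Second,
$$2\ge\psi'(\lambda_+)\ge\psi''(\lambda_+)\,\frac{1-e^{-2h\lambda_+}}{2h},$$
so eventually $\psi''(\lambda_+)\le5h\le\gamma^2/2$.

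By Chebyshev's inequality, the tilted law puts mass at least $1/2$ on $1+\gamma<T<1+3\gamma$. Undoing the tilt,
$$e^{-\ell}\ge\mathbb E(T-1)_+\ge\frac\gamma2\,e^{\psi(\lambda_+)-(1+3\gamma)\lambda_+}.$$
Since $\lambda_+\to\infty$, this proves (10).

As $\psi\ge0$, (10) forces $\lambda_+\ge\ell/u$. Convexity gives $\psi(\lambda)\le u\lambda$ on $[0,\lambda_+]$, which is the first bound.

For the second, let $\theta_+=\min\{\lambda_+,4\ell/u\}$. Then
$$\psi(\theta_+)\le u^2\theta_+^2/(4\ell)\le4\ell.$$
This follows from (10) and the AM–GM inequality if $\theta_+=\lambda_+$, and from $\psi(\theta_+)\le u\theta_+$ otherwise. Applying the argument to $-X$ gives a point $-\theta_-<0$ with the same property.

Let $\Psi(\lambda)=n\mathbb E(e^{\lambda X^h}-1)$, so that $\psi\le\Psi\le\psi e^{\psi/n}$. The function
$$\frac{\Psi(\lambda)}{\lambda^2}=n\,\mathbb E\Big[(X^h)^2\int_0^1(1-s)e^{s\lambda X^h}\,ds\Big]$$
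is convex on $\mathbb R$. It is at most $e^{4\ell/n}u^2/(4\ell)$ at $-\theta_-$ and at $\theta_+\ge\ell/u$, and hence between them. ∎

## C Proof of Theorem 4.4

For a possibly empty tuple $(m_1,\dots,m_r)$ of positive integers, define its *weight* $w=\sum_i1/(m_i+1)$ and its *value* $v=\sum_i1/m_i$.

**Lemma C.1 (Knapsack).**

(a) If $w\le1$ and the tuple is not $(1,1)$, then $v+\alpha(1-w)+\frac1{4\alpha}\le\kappa$ for some $\alpha\in[1,3/2]$.

(b) If $w<1$, then $v+2-w\le\kappa^*$.

*Proof.* (a) The left side equals $\alpha+\frac1{4\alpha}+\sum_i\big(\frac1{m_i}-\frac\alpha{m_i+1}\big)$. Entries with $(m_i+1)/m_i\le\alpha$ contribute at most zero. The tuple contains at most one $1$, so there are three cases.

- If it contains no $1$, then $\alpha=3/2$ gives at most $5/3$.
- If it contains a $1$ and no $2$, then $\alpha=4/3$ gives at most $89/48<\kappa$.
- If it contains a $1$ and a $2$, then all other entries are at least $5$. The choice $\alpha=\sqrt{3/2}\ge6/5$ gives at most $\frac32+\frac\alpha6+\frac1{4\alpha}=\kappa$.

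(b) This is the greedy argument from harmonic bin packing [13]. Let $j\ge0$ be maximal such that $z_1,\dots,z_j$ all occur, and remove one copy of each. By (2), the remaining entries have weight below $1/z_{j+1}$. Each is therefore at least $z_{j+1}$, and by maximality at least $z_{j+1}+1$. Thus
$$v-w=\sum_i\frac1{m_i(m_i+1)}\le\sum_{i=2}^{j+1}\frac1{z_i}+\frac1{z_{j+1}(z_{j+1}+1)}=\sum_{i=2}^{j+2}\frac1{z_i}\le\kappa^*-2.\qquad∎$$

**Proof of Theorem 4.4(i).** Let $\bar\kappa$ be $\kappa^*$ or $\kappa$, according to the assertion being proved. Fix $\sigma\in(0,1/10)$, put $u=1+\sigma$, and fix an integer $M$ with $h=u/(M+1)\le\sigma^2/160$.

Let $X'_j=\min\{X_j,u\}$. An index $j$ with $X_j>h$ has *class* $m\in[M]$ if $u/(m+1)<X_j'\le u/m$. By Lemma B.2(b), there is a constant $\Lambda$ such that each index has class $m$ with probability at most $\Lambda\eta^{1/(m+1)}/n$.

For $I\subseteq[n]$, put $T_I=\sum_{j\notin I}X_j^h$. This sum is independent of $(X_j)_{j\in I}$. Uniformly in $I$, Lemma B.2(a) gives $\mathbb E|T_I|=o(1)$, and $\log\mathbb Ee^{\lambda T_I}$ obeys both bounds in (9).

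The constant that centers $X_j^h$ has size at most $\mathbb E(|X_j|-h)_+$. These sizes eventually sum to at most $\sigma$. So when $I=\{j:X_j>h\}$, we have $\sum_jX_j'\le\sum_{j\in I}X_j'+T_I+\sigma$. Consequently,
$$\begin{aligned}\mathbb E\Big(\sum_jX_j-u\bar\kappa-2\sigma\Big)_+\le{}&\sum_j\mathbb E(X_j-u)_+\\&+\sum_{I\subseteq[n]}\mathbb E\Big[\mathbf 1[X_j>h\ \forall j\in I]\Big(\sum_{j\in I}X_j'+T_I-u\bar\kappa-\sigma\Big)_+\Big].\end{aligned}\tag{11}$$

Split the last sum by the tuple of classes on $I$, listed in index order. For a tuple of length $r$, weight $w$ and value $v$, we have $\sum_{j\in I}X'_j\le uv$. The probabilities of seeing that tuple, summed over $I$, total at most $\Lambda^r\eta^w/r!$.

*Tuples with $w>1$.* Here $w\ge1+1/(M+1)!$. Together these tuples contribute at most
$$\eta^{1+1/(M+1)!}\sum_r(2r+1)\frac{(\Lambda M)^r}{r!}=o(\eta).$$
The number of remaining tuples depends only on $M$.

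*Tuples with $w<1$.* Put $y=u(\bar\kappa-v)+\sigma$. For $\lambda\ge1$ we have $\mathbb E(T_I-y)_+\le e^{-\lambda y}\,\mathbb Ee^{\lambda T_I}$.

If $\bar\kappa=\kappa^*$, take $\lambda=\ell/u$. By the first bound in (9) and Lemma C.1(b), the logarithm of the right side is at most
$$\ell\,(1-\kappa^*+v-\sigma/u)\le-\ell\,(1-w+\sigma/2).$$

If $\bar\kappa=\kappa$, take $\lambda=\ell/(u\alpha)$ with $\alpha$ from Lemma C.1(a). By the second bound in (9) and $\ell/n\to0$, the logarithm is eventually at most
$$\ell\Big(\frac{1+o(1)}{4\alpha^2}-\frac{\kappa-v}\alpha-\frac\sigma{u\alpha}\Big)\le-\ell\,(1-w+\sigma/2).$$

In both cases the tuple contributes $O(\eta^{1+\sigma/2})$.

*Tuples with $w=1$.* By Lemma C.1(a) and $u+4/5\le u\kappa$, we have $\sum_{j\in I}X_j'\le u\kappa$, unless the tuple is $(1,1)$ and both variables exceed $4/5$. Outside this exception, the contribution is $O(\eta)\max_I\mathbb E|T_I|=o(\eta)$.

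With $\rho_j=n\mathbb P[X_j>4/5]$, the exception eventually contributes at most
$$\frac12\Big(\frac1n\sum_j\rho_j\Big)^2\big(2u-u\kappa+o(1)\big)\le\frac1{6n}\sum_j\rho_j^2.$$
By Lemma B.2(c), this and the first sum in (11) total at most $\eta$.

So (11) is at most $(1+o(1))\eta$. Since $\sigma$ can be arbitrarily small, the claim follows. ∎

**Proof of Theorem 4.4(ii).** Part (i) holds along every sequence. So there are absolute constants $n_0,\eta_0$ such that $\mathbb E(\sum_jX_j-3)_+\le2\eta$ whenever $n\ge n_0$ and $\eta\le\eta_0$.

If $n<n_0$, Jensen's inequality gives $\mathbb E(X_j-1)_+\le\eta$, and hence $\mathbb E(\sum_jX_j-n_0)_+\le n_0\eta$.

Now let $\eta>\eta_0$. Take $D=1+2\eta$ and $h=7D$, and let $X$ be admissible. By (7), $n\operatorname{Var}X^h\le17D^2$. The centering constant has size at most $\mathbb E|X|\le D$, so Chebyshev's inequality gives $n\mathbb P[|X|>h]\le17/36$.

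Put $d=n\mathbb E(X-h)_+$. The variable $S_n((X-h)_+)-d$ equals $-d$ with probability at least $1/2$. By Lemma B.1 its $L^1$ norm is at most $D$, so $d\le2D$. The same holds for $-X$, whence $n\mathbb E|X-X^h|\le8D$. Therefore
$$\mathbb E\Big|\sum_jX_j\Big|\le\sqrt{17}\,D+8D\le13(2+1/\eta_0)\,\eta.\qquad∎$$

## D Proof of Theorem 4.2

We may assume $\delta\le1/5$. We first recall an observation of Cheu et al. [3]. Test whether any message lies in a set $E$, on the datasets $(a,b,\dots,b)$ and $(b,\dots,b)$. This shows that each base randomizer satisfies $\mathcal M_a(E)\le nt\,\mathcal M_b(E)+\delta$. Averaging over $k$, the same holds for $\mathcal R$, so
$$\mathcal R\text{ is }(n,\epsilon+\log n,\delta)\text{-private}.\tag{12}$$
This settles $n=1$, so let $n\ge2$.

By Lemma 4.3, Theorem 4.4(ii) and $\tau\eta\le t^2\delta$, the randomizer $\mathcal R$ has the $(C_0\tau,C_0t^2\delta)$-sum property. If $C_0\tau\le1/4$, Lemma 4.5(i) finishes the proof.

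Otherwise $\epsilon$ exceeds an absolute positive constant. In the notation of Appendix A, it then suffices to prove
$$\mu'\le O(t^4)\,\mu+\langle O(t^4\delta)\rangle.\tag{13}$$
For $n<8t$ this follows from (12), so assume $n\ge8t$.

Let $W$ be the output law when a uniformly random entry of $(b,x_2,\dots,x_n)$ is replaced by $a$. Let $W'$ be the output law when a uniformly random entry of $(a,x_2,\dots,x_n)$ is replaced by $b$. Replacing position $j\ge2$ gives the same multiset of inputs in both cases. Together with (5), which needs no restriction on $y$, this yields
$$W'\le W+\mu\le(2+C_0\tau)\mu+\langle C_0t^2\delta\rangle.\tag{14}$$

It remains to bound $\mu'$ by $W'$. Before shuffling, $W'$ has density $\sum_jV_j$ with respect to $\mu'$. Given the tags, the $V_j$ are independent. Each has the form $V=\mathcal M_b(Y)/(n\mathcal M_c(Y))$, where $\mathcal M$ is a base randomizer and $Y\sim\mathcal M_c$.

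By (3), $\mathbb E(1-tS_n(V))_+\le\delta$, so $\mathbb P[S_n(V)\le1/(2t)]\le2\delta$. Let $r=\lfloor n/(8t)\rfloor\ge n/(16t)$. Markov's inequality gives $\mathbb P[S_r(V)\le1/(4t)]\ge1/2$. By independence, $\mathbb P[S_{n-r}(V)\le1/(4t)]\le4\delta$.

With $\lambda=4t\log(1/\delta)$, we obtain $(\mathbb Ee^{-\lambda V})^{n-r}\le5\delta$. Therefore
$$\mathbb P\Big[\sum_jV_j<\frac1{64t^2}\Big]\le\delta^{-1/(16t)}(5\delta)^{1+1/(16t)}\le6\delta.$$
Hence $\mu'\le64t^2W'+\langle6\delta\rangle$. Combining this with (14) proves (13). ∎
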